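\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\SBM}{\mathrm{SBM}}
\newcommand{\rep}{\mathrm{REPAIR}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Indirect Integral Coflow Scheduling: Nearly Tight Approximability under a Kesten--Stigum Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In indirect integral coflow scheduling, $n$ nodes exchange data over a sequence of matchings, and data may be relayed through intermediate nodes. Lindermayr, Pruhs, Richa, and Wilson determined the worst-case makespan and average completion time, gave $O(\log n)$-approximations, and asked whether a constant ratio is possible. We give a deterministic $O(\log n/\log\log n)$-approximation for both objectives. Our main result is that this ratio is optimal up to a factor $O(\log\log n)$, under an average-case hypothesis. The hypothesis says that, far below the Kesten--Stigum threshold, recovering polynomially many communities in an $N$-vertex stochastic block model takes time $2^{N^{\Omega(1)}}$. It implies that no polynomial-time algorithm can tell demands that need $O((\log\log n)^2)$ rounds from demands that need $\Omega(\log n)$ rounds. Under the same hypothesis we obtain $\Omega(\log n/(\log\log n)^2)$ inapproximability for bounded-degree demand-aware network design and for multicommodity multicast in the telephone model.
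\end{abstract}

\section{Introduction}

A reconfigurable network can choose its topology after it has seen the traffic. For some traffic, the best choice is exponentially faster than a general-purpose schedule. We ask how much of this advantage an efficient scheduler can be guaranteed to find. Under a hypothesis from community detection, the answer is very little.

\subsection{Background and Motivation}

We work in the model of Lindermayr, Pruhs, Richa, and Wilson~\cite{LPRW}. A rational matrix $D$ gives the amount of data $D_{ij}$ that node $i$ has for node $j$. The \emph{load} of $D$ is its largest row or column sum. In each round the scheduler picks an integral matching, and every matched pair can move one unit of data. Routing may be indirect, so many small demands can share a link.

The worst case is understood. For $B\ge2$ let
\[
W(n,B)=B\Bigl(1+\frac{\log n}{\log B}\Bigr).
\]
Every matrix of load at most $B$ can be served in $O(W(n,B))$ rounds, by matchings that depend only on $n$ and $B$. For uniform demands this is optimal, both for makespan and for average completion time~\cite{LPRW}.

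Individual instances are much less well understood. Of the eight variants of coflow scheduling in~\cite{LPRW}, six have constant-factor approximations. The exceptions are the two objectives for indirect integral routing, where the ratio is $O(\log n)$. That paper asks whether a constant is possible, and it locates the difficulty in recognizing the instances whose optimum is below the worst case. We give evidence that even instances exponentially below the worst case cannot be recognized. Table~\ref{tab} summarizes the resulting bounds.

\begin{table}[h]
\centering
\caption{Approximation ratios for indirect integral routing. Here $h=\log n/\log(B+\log n)$ and $2\le B\le n^{\alpha}$ for a small constant $\alpha>0$. The last column assumes Hypothesis~\ref{hyp}.}\label{tab}
\small
\begin{tabular}{llll}
\toprule
 & from \cite{LPRW} & upper bound & lower bound\\
\midrule
makespan & $O(\log n)$ & $O(\log n/\log\log n)$ & $\Omega(\log n/(\log\log n)^2)$\\
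average completion & $O(\log n)$ & $O(\log n/\log\log n)$ & $\Omega(\log n/(\log\log n)^2)$\\
makespan, load $\Theta(B)$ & $O(\log n/\log B)$ & $O(h)$ & $\Omega(h/\log h)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Summary of Our Results}

Our upper bound is unconditional.

\begin{theorem}\label{thm:alg}
There is a deterministic polynomial-time algorithm $\alg$ for indirect integral routing whose schedule has makespan and average completion time within a factor $O(\log n/\log\log n)$ of the respective optima.
\end{theorem}

The load is a lower bound on the makespan. So the ratio $O(h)$ in Table~\ref{tab} follows by using $\alg$ for $B\le\log n$ and the worst-case schedule of~\cite{LPRW} otherwise.

Our lower bound rests on the \emph{stochastic block model} $\SBM(N,q,d,\kappa)$. Each of $N$ vertices gets an independent uniform label in $[q]$. Pairs are then joined independently, with probability $d/N$ if their labels differ and $(d+q\kappa)/N$ if they agree. Thus a vertex has about $d$ background edges and $\kappa$ additional edges in its own community. Efficient recovery of the communities is conjectured to be impossible below the Kesten--Stigum threshold $\kappa^2=d+\kappa$; see \cite{DKMZ} for fixed $q$ and \cite{CMSW} for $q\ll\sqrt N$. Call the parameters \emph{$\delta$-admissible} if
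\[
2\le q\le N^{\delta},\qquad \log N\le d\le N^{\delta},\qquad 0\le\kappa\le d^{\delta}.
\]

\begin{hypothesis}\label{hyp}
There is a constant $\delta>0$ such that the following holds for every randomized algorithm with running time $O(2^{N^\delta})$. For all sufficiently large $N$ and all $\delta$-admissible parameters, the algorithm, given the parameters and a graph from $\SBM(N,q,d,\kappa)$, outputs the exact partition into communities with probability less than $1/2$.
\end{hypothesis}

This is an unproven average-case assumption. Unlike the classical conjecture, it concerns growing $q$ and $d$ and superpolynomial time. On the other hand, it only excludes \emph{exact} recovery, and only polynomially far below the threshold. The main evidence is due to Chin, Mossel, Sohn, and Wein~\cite[Theorem~1.3]{CMSW}. For small $\delta$, their theorem shows throughout the admissible range that polynomials of degree $N^{\Omega(1)}$ have vanishing correlation with the event that two given vertices share a label.

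Our main result says that nearly best-case instances cannot be told from worst-case instances.

\begin{theorem}\label{thm:main}
Assume Hypothesis~\ref{hyp}. There are constants $\alpha,C>0$ with the following property. Let $B=B(n)$ be an integer, computable in time polynomial in $n$, with $2\le B\le n^{\alpha}$ for large $n$, and let $h=\log n/\log(B+\log n)$. Then no randomized polynomial-time algorithm, given an $n$-node demand matrix with load in $[B/4,B]$, distinguishes the following cases with probability at least $2/3$:
\begin{description}
\item[Fast:] some indirect integral schedule has makespan at most $C\,\frac{\log h}{h}\,W(n,B)$;
\item[Slow:] every indirect integral schedule has average completion time at least $W(n,B)/100$.
\end{description}
\end{theorem}

For $B=2$ the two cases are $O((\log\log n)^2)$ rounds and $\Omega(\log n)$ rounds.

\begin{corollary}\label{cor:ratio}
Under Hypothesis~\ref{hyp}, neither objective has a randomized polynomial-time approximation with ratio $o(\log n/(\log\log n)^2)$. If the hypothesis is assumed only for quasi-polynomial-time algorithms, then the ratio $(\log n)^{1-\gamma}$ is still impossible for every constant $\gamma>0$.
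\end{corollary}

The proof also applies to two neighboring problems. In \emph{bounded network design}~\cite{AMS,FKOS} we are given a distribution on pairs of nodes, and we seek a graph of maximum degree $\Delta$ on these nodes that minimizes the expected distance. A balanced binary tree is an $O(\log n)$-approximation, and Figiel, Korhonen, Olver, and Schmid~\cite{FKOS} ask for a constant ratio. In \emph{multicommodity multicast}~\cite{NR}, each round is an undirected matching of a given graph, and matched nodes exchange all they know. The goal is to connect given source--destination pairs in few rounds.

\begin{corollary}\label{cor:other}
Under Hypothesis~\ref{hyp}, there is no randomized polynomial-time approximation with ratio $o(\log n/(\log\log n)^2)$ for bounded network design with any fixed $\Delta\ge3$, or for multicommodity multicast, even in complete graphs.
\end{corollary}

The slow instances in Theorem~\ref{thm:main} are random sparse matrices. We show that their slowness cannot be certified. The proof has two main ideas.

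The first is a recursive family of fast instances. Suppose that the demands can be split into polylogarithmically many colors, each of which becomes block diagonal after a permutation of the nodes. This is how a union of block models looks. A schedule can apply all the permutations in $O(\log\log n)$ rounds. Recursing on each color separately would fail, since the degree would shrink at every step and soon no link could be shared. Instead we \emph{overlay} the permuted colors. This restores the degree, while the block size drops from $N$ to about $N^{1-\delta}$. After $O(\log\log n)$ levels the blocks have polylogarithmic size, and the worst-case schedule finishes quickly.

The second idea connects these instances to random ones. A standard hybrid argument is unavailable, since block models with many communities can be easy to distinguish from random graphs even when recovery is believed hard~\cite[Theorem~1.8]{CMSW}. Moreover, a test sees many blocks at once. We therefore \emph{repair} the planted sample for the particular test at hand. We reveal the demands one at a time and replace those that would lower the acceptance probability most. If few demands are replaced, they can be served through private relays. If many are replaced, the test yields an algorithm that recovers the communities.

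\subsection{Related Work}

Coflows were introduced by Chowdhury and Stoica~\cite{CS}; see~\cite{LPRW} for the literature on direct routing. The worst-case bounds of~\cite{LPRW} build on Valiant load balancing~\cite{VB} and on oblivious reconfigurable networks~\cite{AWS}. We reuse the path counting of~\cite{AWS,LPRW}. Our algorithm also uses geometric time intervals, as in~\cite{HSSW}.

Bentert, Avin, and Schmid~\cite{BAS} separate demand-aware from demand-oblivious throughput in a static model with linear degree. Exact optimization in that model is NP-hard~\cite{GKB}. Bounded network design is NP-hard as well, and it has a constant-factor approximation if arbitrarily many relay nodes may be added~\cite{FKOS}. The latter paper also uses a counting argument over demand graphs, similar to our Lemma~\ref{lem:count}, to rule out a universal host graph.

Deriving inapproximability from the hardness of refuting random instances goes back to Feige~\cite{Fei}. Bandeira et al.~\cite{BBK} plant communities quietly to give evidence that refuting them is hard. Refutation is known to be closely related to learning~\cite{DLS,Vad,KL}, by arguments that include Yao's next-bit predictor~\cite{Yao}. Steering a sequence by estimating the acceptance probability of its random completions is the method of online tampering~\cite{EMM}. Our repair step combines these ideas. It needs a specific replacement rule, because the next level must receive uniformly random demands, and because the advantage that we extract must not shrink inversely with the number of demands.

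\section{Notation and Formal Definitions}

We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. A demand matrix $D$ is an $n\times n$ nonnegative rational matrix with zero diagonal. A \emph{matching} is a set of ordered pairs of nodes with distinct first entries and distinct second entries. A \emph{schedule} consists of matchings $M_1,\dots,M_T$ and a routing that delivers all data. Data may be split arbitrarily. In round $t$ each piece either waits or makes one \emph{hop} along a pair of $M_t$, and each pair carries at most one unit. Equivalently, the routing is a flow in the \emph{time-expanded graph} on $[n]\times\{0,\dots,T\}$, whose edges represent waiting and hops. The completion time of a piece is the round in which it is delivered. The makespan is the largest completion time, and the average completion time is weighted by volume. Algorithms encode repeated matchings by multiplicities.

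By bipartite edge coloring~\cite{Sch}, $D$ can be routed \emph{directly}, in polynomial time, in as many rounds as the load of the matrix $(\lceil D_{ij}\rceil)$. For indirect routing we use the following bound.

\begin{lemma}[{\cite[Theorem~2]{LPRW}}]\label{lem:worst}
For $B\ge2$, every $n$-node demand matrix of load at most $B$ has a schedule of makespan $O(W(n,B))$, which can be computed in polynomial time.
\end{lemma}

\begin{lemma}\label{lem:reach}
Fix $T$ matchings, and let $g>0$ and $0<\zeta\le1$. Each node can reach, and be reached from, at most $2^T$ nodes. It can reach at most $\zeta^{-g}e^{\zeta T}$ nodes with at most $g$ hops. The volume of data that makes more than $g$ hops is at most $nT/g$.
\end{lemma}

\begin{proof}
A path from or to a given node is determined by the set of rounds in which it hops. There are $2^T$ such sets, and $\sum_{i\le g}\binom Ti\le\zeta^{-g}(1+\zeta)^T\le\zeta^{-g}e^{\zeta T}$. The last claim holds because the matchings have total capacity at most $nT$.
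\end{proof}

We use the inequalities of Chernoff, Hoeffding, and Pinsker, and the following consequence of the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Mas}. If $\hat P$ is the empirical distribution of $s$ independent samples from a distribution $P$ on a finite ordered set, then
\begin{equation}\label{eq:dkw}
\E\max_{A}|\hat P(A)-P(A)|\le 2/\sqrt s,
\end{equation}
where $A$ ranges over the prefixes of the order. Throughout, $n$ is sufficiently large.

\section{Approximating Makespan and Average Completion Time}

This section proves Theorem~\ref{thm:alg}. Let $\rho=\log n/\log\log n$ and $\ell=\lfloor\frac12\log\log n\rfloor$. An entry of $D$ is \emph{light} if it is at most $2^{-\ell}$, and \emph{heavy} otherwise. For an integer $T\ge1$ put $\tau=T/\ell$. The following program has a variable $f_{ij}\in[0,1]$ for each positive entry, which stands for the fraction delivered within $T$ rounds.

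\medskip
\noindent\fbox{\begin{minipage}{\dimexpr\linewidth-2\fboxsep-2\fboxrule}
\begin{align*}
\LP(T)\qquad\min\quad&\sum\nolimits_{i,j}D_{ij}(1-f_{ij})\\
\text{s.t.}\quad&\sum\nolimits_j D_{ij}f_{ij}\le T,\quad \sum\nolimits_j D_{ji}f_{ji}\le T&&\forall i\\
&\sum\nolimits_j f_{ij}\le 2^T,\quad \sum\nolimits_j f_{ji}\le 2^T&&\forall i,\ \text{if }T<\ell\\
&\sum\nolimits_{(i,j)\text{ light}}D_{ij}f_{ij}\le 3n\tau\lceil\log 4\tau\rceil&&\text{if }T\ge\ell
\end{align*}
\end{minipage}}

\paragraph{Algorithm $\alg$:} Run one phase for each $T=1,2,4,\dots$ until all data is delivered. In phase $T$, solve $\LP(T)$, and use Lemma~\ref{lem:round} to deliver in full every remaining entry with $f_{ij}\ge1/2$.

\begin{lemma}\label{lem:relax}
The fractions that any schedule delivers within $T$ rounds are feasible for $\LP(T)$.
\end{lemma}

\begin{proof}
The first constraints follow from the unit capacities, and the second from Lemma~\ref{lem:reach}. For the third, apply Lemma~\ref{lem:reach} with $\zeta=1/(4\tau)$ and $g=\ell/(2\log4\tau)$. A node reaches at most $2^{\ell/2}e^{\ell/4}\le2^\ell$ nodes within $g$ hops. So at most $n$ units of light data are delivered with at most $g$ hops. At most $nT/g=2n\tau\log4\tau$ units make more hops.
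\end{proof}

\begin{lemma}\label{lem:round}
Given a feasible solution of $\LP(T)$, we can compute in polynomial time a schedule of makespan $O(\rho T)$ for the entries with $f_{ij}\ge1/2$.
\end{lemma}

\begin{proof}
The selected entries have load at most $2T$. If $T<\ell$, each row and column contains at most $2^{T+1}\le\sqrt{\log n}$ of them. Direct routing then takes at most $2T+\sqrt{\log n}=O(\rho T)$ rounds.

Now let $T\ge\ell$. Rounding a heavy entry up multiplies it by at most $1+2^\ell$. So the heavy entries can be routed directly in $O(T\sqrt{\log n})=O(\rho T)$ rounds.

Each source cuts its selected light data into parcels of size one and at most one smaller parcel. There are at most $nb$ parcels in total, where
\[
b=1+\bigl\lceil\min\{2T,\ 6\tau\lceil\log4\tau\rceil\}\bigr\rceil\ge3 .
\]
Assign each parcel to a proxy node, with at most $b$ parcels per node. The parcels reach their proxies directly in $\max\{2T,b\}=O(T)$ rounds. In the same way, cut the data of each destination into parcels and assign proxies, from which it is delivered directly in $O(T)$ rounds.

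It remains to move each piece from its source proxy to its destination proxy. This instance has load at most $b$, so it takes $O(b+b\log n/\log b)$ rounds by Lemma~\ref{lem:worst}. We have $b=O(T)$. Also $b=O(\tau\log4\tau)$, which gives $b/\log b=O(\tau)$. The total is $O(T+\tau\log n)=O(\rho T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Phase $T$ ends by round $O(\rho T)$. Once $T$ is at least the optimal makespan, $\LP(T)$ has value zero and $\alg$ finishes. This proves the makespan bound, and it shows that the number of phases is polynomial in the input size.

Take a schedule of minimum total completion time, and let $u(t)$ be its undelivered volume after $t$ rounds. Its total completion time is $\sum_{t\ge0}u(t)$. An entry that $\alg$ has not delivered after phase $T$ has $1-f_{ij}>1/2$. By Lemma~\ref{lem:relax}, these entries have volume at most $2u(T)$. So the total completion time of $\alg$ is
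\[
O(\rho)\Bigl(u(0)+\sum_{T=1,2,4,\dots}T\,u(T)\Bigr)=O(\rho)\sum_{t\ge0}u(t),
\]
because $T\,u(T)\le2\sum_{T/2<t\le T}u(t)$.
\end{proof}

\section{Layered Demands and Random Demands}\label{sec:layered}

We now construct the fast and the slow instances. We then derive Theorem~\ref{thm:main} and its corollaries from Lemma~\ref{lem:norefuter}, which is proved in Section~\ref{sec:repair}.

\paragraph{Parameters:} Hypothesis~\ref{hyp} stays true when $\delta$ decreases, so we may assume that $1/\delta$ is an integer and at least $10$. Hidden constants may depend on $\delta$. Let $B\ge2$ be an integer, and let $n$ and $K=K(n)$ be powers of two, with $K$ computable in time polynomial in $n$ and
\begin{equation}\label{eq:K}
B\log^2n\le K\le n^{\delta^2/64}.
\end{equation}
Put $m=Kn$, $L=K^{16/\delta}$, and $N_0=n/L$. As long as $N_j>L^{2/\delta}$, let $N_{j+1}$ be $N_j$ divided by the largest power of two that is at most $N_j^\delta$. Let $N_J$ be the last number obtained. Then $J\ge1$ by \eqref{eq:K}. Since $\log N_{j+1}\le(1-\delta/2)\log N_j$, we have
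\[
J=O\Bigl(\log\frac{\log n}{\log K}\Bigr)=o(K).
\]

We identify the nodes with $V\times[L]$, where $V=[N_0]$, and call $\{v\}\times[L]$ the \emph{group} $v$. Cut $V$ into consecutive intervals of length $N_j$, called \emph{$j$-blocks}. Let $\Omega_j$ be the set of ordered pairs in $V^2$ whose entries lie in the same $j$-block. It includes the \emph{loops} $(v,v)$.

\paragraph{Packet Sequences:} A sequence $z=(z_1,\dots,z_m)$ of ordered pairs of nodes describes $m$ packets of size $B/(2K)$ each. Let $D(z)$ be the resulting demand matrix, where loops are ignored. We call $z$ \emph{balanced} if every node is the source of at most $2K$ packets and the destination of at most $2K$ packets. Then $D(z)$ has load at most $B$. A uniformly random $z$ is balanced except with probability at most $2ne^{-K/3}=o(1/K)$.

\paragraph{Layered Sequences:} We say that $y\in\Omega_{j+1}^m$ \emph{explains} $x\in\Omega_j^m$ if there are permutations $\pi_1,\dots,\pi_L$ of $V$ and \emph{colors} $c_1,\dots,c_m\in[L]$ with the following properties, where a permutation acts on both entries of a pair.
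\begin{description}
\item[(E1)] We have $x_i=\pi_{c_i}(y_i)$ for all but at most $n/K$ indices $i$.
\item[(E2)] For all $v\in V$ and $c\in[L]$, at most $2K$ of the pairs $y_i$ with $c_i=c$ start at $v$, and at most $2K$ of them end at $v$.
\end{description}
A sequence $z$ is \emph{layered} if it is balanced and there are $x^j\in\Omega_j^m$ for $0\le j\le J$ such that $x^{j+1}$ explains $x^j$ for all $j<J$, and $x^0$ arises from $z$ by replacing each node with its group.

\begin{lemma}\label{lem:fast}
If $z$ is layered, then $D(z)$ has a schedule of makespan $O(J\cdot W(K,B))$.
\end{lemma}

\begin{proof}
Let $\pi^j_c$ and $c^j_i$ witness that $x^{j+1}$ explains $x^j$. A packet is \emph{exceptional} if its index violates the equation in (E1) at some level. There are at most $Jn/K\le n$ exceptional packets.

We first route the other packets. For such a packet $i$, write $x_i^j=(u^j,v^j)$ and $c^j=c_i^j$. It travels from its source to its destination through the waypoints
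\[
(u^0,c^0),\,(u^1,c^0),\,(u^1,c^1),\,\dots,\,(u^J,c^{J-1}),\ (v^J,c^{J-1}),\,\dots,\,(v^1,c^1),\,(v^1,c^0),\,(v^0,c^0).
\]
All packets advance together, one waypoint per stage. Between stages, every node holds at most $2K$ packets. At the source and destination this is balance. At the waypoints $(u^{j+1},c^j)$ and $(v^{j+1},c^j)$ it is (E2). The waypoints $(u^j,c^j)$ and $(v^j,c^j)$ are their images under the bijection $(v,c)\mapsto(\pi_c^j(v),c)$ of the nodes. So every stage has load at most $B$.

A stage that follows one of these bijections, or its inverse, is a single matching repeated $B$ times. Every other stage moves packets only within groups, or only within the sets of $LN_J$ nodes given by the $J$-blocks. In either case the sets are disjoint and have size $K^{O(1)}$. Applying Lemma~\ref{lem:worst} to them in parallel takes $O(W(K,B))$ rounds. There are $O(J)$ stages.

Now sort the exceptional packets by source, and let the $t$-th node be the \emph{first relay} of the $t$-th packet. The relays of a source $u$ form an interval $I_u$ of at most $2K$ nodes, and these intervals are disjoint. One matching, repeated $B$ times, moves the exceptional packets of every $u$ to the first node of $I_u$. Lemma~\ref{lem:worst} spreads them over $I_u$ in $O(W(K,B))$ rounds. Define \emph{second relays} in the same way by sorting by destination. One matching moves all packets from their first to their second relays, and the first two steps in reverse deliver them.
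\end{proof}

Random sequences are slow because there are too few short sequences of matchings.

\begin{lemma}\label{lem:count}
Fix a family of at most $n^{m/16}$ sets, each consisting of at most $n^{3/2}$ ordered pairs of nodes. With probability $1-o(1)$, a uniformly random $z$ has fewer than $m/4$ entries in each of the sets.
\end{lemma}

\begin{proof}
By a union bound, the failure probability is at most $n^{m/16}\cdot2^m\cdot(n^{-1/2})^{m/4}=o(1)$.
\end{proof}

\begin{lemma}\label{lem:slow}
For uniformly random $z$, with probability $1-o(1)$ the load of $D(z)$ lies in $[B/4,B]$ and every schedule for $D(z)$ has average completion time at least $W(n,B)/100$.
\end{lemma}

\begin{proof}
With probability $1-o(1)$, $z$ is balanced and has at most $m/10$ loops. Then the total volume is at least $0.45Bn$, and the claim about the load follows.

Let $T=\lfloor B\log n/(20\log B)\rfloor$ and $g=8T/B$. Given $T$ matchings, call a pair \emph{close} if its first entry reaches its second within $g$ hops. By Lemma~\ref{lem:reach} with $\zeta=1/B$, the number of close pairs is at most
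\[
n\cdot B^{8T/B}e^{T/B}\le n\cdot B^{10T/B}\le n^{3/2}.
\]
We may extend every matching to a permutation, so there are at most $n^{nT}\le n^{m/16}$ sequences to consider. By Lemma~\ref{lem:count}, we may assume that each of them makes fewer than $m/4$ packets close.

In the first $T$ rounds, the data making more than $g$ hops has volume at most $nT/g=Bn/8$. This is the volume of $m/4$ packets. So the volume of at least $0.9m-m/2=0.4m$ packets is undelivered after round $T$. The average completion time is therefore at least $0.4(T+1)\ge W(n,B)/100$.
\end{proof}

A \emph{refuter} is a randomized polynomial-time algorithm that, for all large powers of two $n$, accepts a uniformly random $z$ with probability at least $3/5$ and accepts each layered $z$ with probability at most $1/3$.

\begin{lemma}\label{lem:norefuter}
Under Hypothesis~\ref{hyp} there is no refuter. If $K=2^{\lceil(\log n)^\gamma\rceil}$ for a rational constant $0<\gamma<1$, it suffices to assume the hypothesis for quasi-polynomial-time algorithms.
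\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K$ be the least power of two that is at least $B\log^2n$. Then \eqref{eq:K} holds for $\alpha<\delta^2/64$, and $\log n/\log K=\Theta(h)$. Hence $J=O(\log h)$ and $W(K,B)=O(W(n,B)/h)$. By Lemma~\ref{lem:fast}, there is a constant $C$ for which every layered sequence gives a fast instance. We take $\alpha$ small enough that the fast and slow cases are disjoint.

Suppose that some algorithm distinguishes the two cases. Accept $z$ if the load of $D(z)$ lies in $[B/4,B]$ and the algorithm answers ``slow''. By Lemma~\ref{lem:slow} this is a refuter, which contradicts Lemma~\ref{lem:norefuter}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ratio}]
The average completion time of a schedule is at most its makespan. So both optima are small in the fast case and large in the slow case, and the first claim is Theorem~\ref{thm:main} for $B=2$. For the second, we may assume that $\gamma<1$ is rational. Repeat the preceding proof with $B=2$ and $K=2^{\lceil(\log n)^{\gamma/2}\rceil}$. Layered sequences now take $O((\log n)^{\gamma/2}\log\log n)$ rounds, and random ones still have average completion time $\Omega(\log n)$.
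\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
Take $B=2$ and $K=\Theta(\log^2n)$, and let $T=O((\log\log n)^2)$ be the bound of Lemma~\ref{lem:fast}. For each problem we map $z$ to an instance whose optimum is $O(T)$ if $z$ is layered, and is $\Omega(\log n)$ with probability $1-o(1)$ if $z$ is random. An approximation algorithm with the stated ratio would then give a refuter.

For bounded network design, take the distribution of a random non-loop entry of $z$. Add nodes without demand until there are $n'=2n(T+1)$ nodes, and note that $\log n'=\Theta(\log n)$. If $z$ is layered, consider the time-expanded graph of its schedule, in which all in-degrees and out-degrees are at most two. Split each vertex into an adjacent in-copy and out-copy, ignore directions, and identify node $u$ with a copy of $(u,0)$. The result has $n'$ vertices and maximum degree three. Each demand has a path of length $O(T)$, which follows its route and then returns to time zero along waiting edges. For random $z$, there are at most $(n'+1)^{\Delta n'}\le n^{m/16}$ graphs of maximum degree $\Delta$. In each of them, a ball of radius $\frac12\log_\Delta n-1$ has at most $\sqrt n$ nodes. By Lemma~\ref{lem:count}, the expected distance is $\Omega(\log n)$ in all of them.

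For multicommodity multicast, take the pairs of $z$ in the complete graph. A matching in our sense is a disjoint union of directed paths and cycles, so three undirected matchings cover it. Thus $3T$ rounds suffice if $z$ is layered. Conversely, an undirected matching acts as a permutation, so within $\lfloor\frac12\log n\rfloor$ rounds each node informs at most $\sqrt n$ nodes. There are at most $n^{n\log n}\le n^{m/16}$ schedules of this length. By Lemma~\ref{lem:count}, with probability $1-o(1)$ none of them serves a random $z$.
\end{proof}

\section{Refutation and Community Recovery}\label{sec:repair}

It remains to prove Lemma~\ref{lem:norefuter}. A \emph{level-$j$ test} is a randomized algorithm $F$ that accepts or rejects a sequence in $\Omega_j^m$. Let $\acc(F)$ be its acceptance probability on a uniformly random input. We will turn $F$ into a level-$(j+1)$ test with almost the same acceptance probability, or else recover communities.

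Fix $j<J$ and a level-$j$ test $F$. Write $N=N_j$, $k=N_{j+1}$, $q=N/k$, and $\Omega=\Omega_j$, and let $U$ be the uniform distribution on $\Omega$. Our parameters satisfy
\begin{equation}\label{eq:sizes}
k\ge N^{0.9},\qquad N\ge L^{20},\qquad L\ge K^{160},\qquad |\Omega|=nN/L\le n^2,\qquad m\le n^2.
\end{equation}
Set
\[
\eps=K^{-3},\qquad s=K^6,\qquad r=K^8,\qquad p_0=L/N,\qquad p_1=K^8/k .
\]
For $i\in\{0,1\}$ let $w_i=-\ln(1-p_i)$, so that $p_i\le w_i\le2p_i$. We describe the algorithms with exact real numbers. Truncating to polynomially many bits changes their behavior with probability exponentially small in $n$.

The \emph{level-$j$ block model} has $rN$ vertices and $q$ labels. Its edge probability is $p_0$ between different labels and $1-(1-p_0)(1-p_1)$ between equal labels. It is $\delta$-admissible, because $2\le q\le N^\delta$ and
\[
\log(rN)\le d=rL\le L^2\le N^\delta,\qquad \kappa\le p_1rk=K^{16}=L^\delta\le d^\delta .
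\]

\paragraph{The Labels:} For each color $c\in[L]$, give every $v\in V$ an independent uniform label $\sigma_c(v)\in[q]$. Each color thereby splits each $j$-block into $q$ \emph{classes}, so there are $n/k$ classes in total. Write $u\sim_cv$ if $u\ne v$ lie in the same class of color $c$. Define a measure on $\Omega$ by
\[
\nu(u,v)=\frac{|\{c:u\sim_cv\}|}{nk}.
\]

For each $c$, choose a permutation $\pi_c$ of $V$ that preserves the $j$-blocks, as follows. Within a $j$-block, the image of the $a$-th $(j+1)$-block takes as many members of the class with label $a$ as fit, and is filled up with surplus members of other classes. Thus the image contains that class or is contained in it. Let $P$ be the distribution of $\pi_c(e)$ for uniform $c\in[L]$ and $e\in\Omega_{j+1}$.

\paragraph{The Stream:} Give each unordered pair of distinct $u,v$ in a common $j$-block an independent exponential clock of rate
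\[
w(u,v)=w_0+w_1|\{c:u\sim_cv\}| .
\]
The \emph{stream} consists of the first $ms$ pairs to ring, in order, each with a random orientation. Given the labels and the earlier samples, the next sample has a distribution $Q$ that is proportional to $w$ on the pairs not yet seen in either orientation.

\begin{lemma}\label{lem:close}
With probability $1-o(\eps)$ over the labels, $\|P-\nu\|_1\le4\eps$, and $\|Q-P\|_1\le12\eps$ after every history of fewer than $ms$ samples.
\end{lemma}

\begin{proof}
Except with probability $2ne^{-\eps^2k/3}=o(\eps)$, all classes have size $(1\pm\eps)k$. Assume that this holds. The distribution $P$ puts mass $1/(nk)$ on each ordered pair within each image set. The measure $\nu$ does the same for the classes, omitting loops. Each class $S$ is nested with its image set, so
\[
\|P-\nu\|_1\le\frac1{nk}\Bigl(n+\sum_S\bigl||S|^2-k^2\bigr|\Bigr)\le\frac1k+3\eps\le4\eps .
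\]
Let $\tilde Q$ equal $w/(w_1nk)$ on the unseen non-loop pairs and zero elsewhere. At most $2ms$ ordered pairs have been seen, and $\nu\le L/(nk)$ everywhere. By \eqref{eq:sizes},
\[
\|\tilde Q-\nu\|_1\le\frac{w_0|\Omega|}{w_1nk}+\frac{2msL}{nk}\le\frac2{K^8}+\frac{2K^7L}{k}\le2\eps .
\]
Hence $\|\tilde Q-P\|_1\le6\eps$. Normalizing $\tilde Q$ gives $Q$ and moves it by at most another $6\eps$.
\end{proof}

Given the labels, we can generate the stream from independent \emph{proposals} with distribution $P$. A proposal $e$ becomes the next sample with probability $\min\{1,Q(e)/P(e)\}$. Otherwise the sample is drawn proportionally to $\max\{Q-P,0\}$. The sample then has distribution exactly $Q$. By Lemma~\ref{lem:close}, it differs from its proposal with overall probability at most $7\eps$.

\paragraph{Algorithm $\rep$:} The input is $y\in\Omega_{j+1}^m$. Draw the labels and compute the permutations $\pi_c$. Then do the following for $i=1,\dots,m$.
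\begin{enumerate}
\item For $e\in\Omega$, let $\phi_i(e)$ be the probability that $F$ accepts $x_1,\dots,x_{i-1},e$ followed by $m-i$ uniform pairs. Compute an estimate $\hat\phi_i(e)$ from $n^8$ independent runs. Order $\Omega$ by increasing $\hat\phi_i$, breaking ties by a fixed rule.
\item Draw $c_i\in[L]$ and $t_i\in[s]$ uniformly. Form $s$ proposals, of which number $t_i$ is $\pi_{c_i}(y_i)$ and the others are drawn independently from $P$. Convert them into the next $s$ samples of the stream. Let $\hat P_i$ be the empirical distribution of this \emph{batch} of samples.
\item Let $A_i$ be the shortest prefix of the order, possibly empty, that maximizes $\hat P_i(A)-U(A)$, and let $\eta_i\in[0,1]$ be the maximum. \emph{Mark} the $\lceil s\eta_i\rceil$ samples of the batch that come first in the order. If sample $t_i$ is unmarked, let $x_i$ be this sample. Otherwise let $x_i$ be the last pair of $\Omega$ in the order.
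\end{enumerate}
Output $x$ if the permutations $\pi_c$ and colors $c_i$ satisfy (E1) and (E2), and \emph{fail} otherwise.

\medskip
On every input, $\rep$ uses $n^{O(1)}$ steps and calls to $F$, and any output is explained by $y$. In the next three lemmas $y$ is uniformly random. Given the labels, the proposals are then independent with distribution $P$, whatever the positions $t_i$ are. So the samples are distributed as the stream, and the $t_i$ are independent of the labels, proposals, and samples. In particular, \emph{the pairs $x_i$ and the sets $A_i$ can be generated from the stream and fresh coins, without knowing the labels.}

\begin{lemma}\label{lem:accept}
The sequence $x$ built by $\rep$, before the final check, is accepted by $F$ with probability at least $\acc(F)-1/n$.
\end{lemma}

\begin{proof}
Condition on the stream, on $t_1,\dots,t_{i-1}$, and on the estimates up to $\hat\phi_i$. The position $t_i$ is still uniform. For every prefix $A\ne\Omega$ of the order,
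\[
\Pr[x_i\in A]=\max\{0,\ \hat P_i(A)-\lceil s\eta_i\rceil/s\}\le U(A).
\]
So $x_i$ stochastically dominates a uniform pair, and the conditional mean of $\hat\phi_i(x_i)$ is at least the average of $\hat\phi_i$ over $\Omega$. The average of $\phi_i$ over $\Omega$ equals $\phi_{i-1}(x_{i-1})$, which we read as $\acc(F)$ for $i=1$. Therefore
\[
\E\,\phi_i(x_i)\ge\E\,\phi_{i-1}(x_{i-1})-2\,\E\|\hat\phi_i-\phi_i\|_\infty .
\]
Each estimate has variance at most $1/(4n^8)$, so $\E\|\hat\phi_i-\phi_i\|_\infty\le\sqrt{|\Omega|/(4n^8)}\le1/(2n^3)$. Summing over the $m\le n^2$ steps proves the claim, since $\E\,\phi_m(x_m)$ is the probability that $F$ accepts $x$.
\end{proof}

Whether the final check succeeds depends on the \emph{bias}
\[
\beta=\frac1m\sum_{i=1}^m\E\bigl[\nu(A_i)-U(A_i)\bigr].
\]

\begin{lemma}\label{lem:small}
If $\beta\le\eps$, then with probability at least $\acc(F)-24/K$, $\rep$ does not fail and $F$ accepts its output.
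\end{lemma}

\begin{proof}
We bound $\eta_i=\hat P_i(A_i)-U(A_i)$ in three steps. Replacing the samples of the batch by their proposals changes the first term by at most $7\eps$ in expectation. The order is fixed before these proposals are drawn. So by \eqref{eq:dkw}, replacing their empirical distribution by $P$ costs at most $2/\sqrt s=2\eps$ in expectation. Finally, $\E\,P(A_i)\le\E\,\nu(A_i)+5\eps$ by Lemma~\ref{lem:close}. Thus
\[
\frac1m\sum_i\E\,\eta_i\le\beta+14\eps\le15\eps .
\]
We have $x_i=\pi_{c_i}(y_i)$ unless sample $t_i$ differs from its proposal or is marked. This happens with probability at most $7\eps+\E\,\eta_i+1/s$. The expected number of such indices is at most $23\eps m=23n/K^2$. By Markov's inequality, (E1) fails with probability at most $23/K$. Each of the $2n$ counts in (E2) is binomial with mean $K$, so (E2) fails with probability at most $2ne^{-K/3}=o(1/K)$. The claim follows from Lemma~\ref{lem:accept}.
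\end{proof}

\begin{lemma}\label{lem:large}
If $\beta>\eps$, then the communities of the level-$j$ block model can be recovered exactly with probability $1-o(1)$, using $n^{O(1)}$ steps and calls to $F$.
\end{lemma}

\begin{proof}
From a stream we can compute $A=A_i$ for a uniformly random $i$, and then $\E[\nu(A)-U(A)]>\eps$. We first use this set to test a single pair, and then amplify the test.

\emph{The pair test.} Let $G$ be a graph on $[N]$ with the labels and edge probabilities of the level-$j$ block model. We want to know whether vertices $1$ and $2$ have the same label. Delete the edge $\{1,2\}$ if it is present. Map $[N]$ to a uniformly random $j$-block $X$ by a uniformly random bijection, and let $(u,v)$ be the image of $(1,2)$. The unknown labels of $G$ serve as $\sigma_1$ on $X$. We draw all other labels ourselves, as well as all clocks outside $X$.

Inside $X$, take the edges of $G$. For each color $c\ge2$, add each pair within a class of color $c$ independently with probability $p_1$. Give each pair in the union an independent uniform ringing time in $[0,1]$. Form a stream from the pairs of all blocks that ring by time one; if there are fewer than $ms$, use an arbitrary stream. Compute $A$, and accept if $(u,v)\in A$.

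\emph{The simulation is accurate.} Fix all labels and the bijection. By \eqref{eq:sizes}, every rate satisfies
\[
w\le w_0+Lw_1\le L^2/k\le N^{-0.8}.
\]
So the deletion of $\{1,2\}$ matters with probability at most $N^{-0.8}$. Without it, the pairs of $X$ enter the union independently with probability $1-e^{-w}$, which is exactly their probability of ringing by time one.

Given that a pair rings by time one, its true ringing time has density between $e^{-w}$ and $e^w$, and so within $2w$ of the uniform density. The relative entropy is at most the $\chi^2$-divergence, which is at most $4w^2$. Each pair of $X$ thus contributes at most $4w^3$ to the relative entropy of the true process with respect to the simulated one. The total is at most $2N^{-0.4}$. By Pinsker's inequality, the total variation distance is at most $N^{-0.2}$.

By convexity, the classes contain at least $n(k-1)/2$ unordered pairs, counted with multiplicity. Since $1-e^{-w}\ge w/2$, the expected number of pairs that ring by time one is at least $w_1n(k-1)/4\ge K^8n/8\ge2ms$. Hence fewer than $ms$ ring with probability at most $e^{-n}$. Altogether, for every choice of the labels and the bijection, the simulated stream is within total variation distance $o(\eps)$ of the true one.

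\emph{The test has an advantage.} Suppose first that the true stream is used. The pair $(u,v)$ is uniform among the $N_0(N-1)$ non-loop pairs of $\Omega$, and it is independent of the labels $\sigma_c$ and of $A$. So
\[
\Pr[(u,v)\in A]\le\frac{N}{N-1}\,\E\,U(A)\le\E\,U(A)+\frac2N .
\]
The joint distribution of the labels and $A$ is invariant under permuting the colors. Therefore the expected number of pairs $(a,b)\in A$ with $a\sim_1b$ is $(nk/L)\,\E\,\nu(A)=N_0k\,\E\,\nu(A)$. Since $\Pr[u\sim_1v]=1/q$, we get
\[
\Pr[(u,v)\in A\mid u\sim_1v]=\frac{qN_0k}{N_0(N-1)}\,\E\,\nu(A)\ge\E\,\nu(A).
\]
Conditioning on equal labels thus raises the acceptance probability by at least $\eps-2/N$, and so conditioning on different labels lowers it. Let $\mu_=$ and $\mu_{\ne}$ be the two conditional acceptance probabilities of the actual test. Allowing for the simulation error, $\mu_=-\mu_{\ne}\ge\eps/2$.

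\emph{Amplification.} Estimate $\mu_=$ and $\mu_{\ne}$ from $r$ runs each, on graphs that we generate ourselves. Now consider the input graph on $rN\le n$ vertices. For each pair $a,b$, fix $r$ disjoint sets of $N-2$ other vertices. Run the test on the subgraph induced by each set together with $a$ and $b$, which play the roles of $1$ and $2$. The test ignores the edge $\{a,b\}$. So, given the labels of $a$ and $b$, the $r$ outcomes are independent, with mean $\mu_=$ if the labels agree and $\mu_{\ne}$ otherwise. Compare their average with the midpoint of the two estimates. By Hoeffding's inequality, the answer is wrong with probability $e^{-\Omega(r\eps^2)}=e^{-\Omega(K^2)}=o(n^{-2})$. A union bound over all pairs completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norefuter}]
Suppose that a refuter exists, and let $n$ be a large power of two. Define a level-$0$ test $F_0$ as follows. It replaces every occurrence of a group in its input by an independent uniform node of that group. It rejects if the resulting sequence $z$ is not balanced, and otherwise runs the refuter on $z$. Then $\acc(F_0)\ge3/5-o(1)$.

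For $j<J$, let $F_{j+1}$ apply $\rep$, built from $F_j$, to its input. It rejects if $\rep$ fails, and otherwise runs $F_j$ on the output with fresh coins. Each level multiplies the running time by $n^{O(1)}$, so all these tests run in time $n^{O(\log\log n)}$.

Suppose that the bias is at most $\eps$ at every level. By Lemma~\ref{lem:small},
\[
\acc(F_J)\ge\acc(F_0)-24J/K\ge3/5-o(1).
\]
However, $F_J$ accepts only if it produces a chain $x^J,\dots,x^0$ in which each sequence explains the next, and then a balanced $z$ that a fresh run of the refuter accepts. Such a $z$ is layered. So $\acc(F_J)\le1/3$, a contradiction.

Hence some level $j$ has bias greater than $\eps$. By Lemma~\ref{lem:large}, its block model can be solved with probability $1-o(1)$ in time $n^{O(\log\log n)}$, by an algorithm that is given $n$ and $j$. These two values can be found from the parameters of the model. Indeed, $d=K^{8+16/\delta}$ determines $K$, and $\log n\le\sqrt K$ leaves at most $K$ candidates $(n,j)$. We try each candidate that matches the parameters on $K$ graphs that we sample ourselves, and we use the most successful one. By Hoeffding's inequality, the success probability remains $1-o(1)$.

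The total time is $2^{O(\sqrt K\log K)}\le2^K$, and $K\le N_j^\delta$. As $n$ grows, we therefore solve $\delta$-admissible block models of unbounded size within the time bound of Hypothesis~\ref{hyp}, a contradiction. If $K=2^{\lceil(\log n)^\gamma\rceil}$, then all candidates satisfy $\log n\le(\log K)^{1/\gamma}$, and the time is quasi-polynomial in the size of the block model.
\end{proof}

\section{Conclusion}

Indirect integral coflow scheduling has an $O(\log n/\log\log n)$-approximation for both makespan and average completion time. Under Hypothesis~\ref{hyp}, no polynomial-time algorithm improves on this by more than a factor $O(\log\log n)$. Under the same hypothesis, for loads $B$ between $\log n$ and $n^\alpha$, the demand-oblivious matchings of~\cite{LPRW} already achieve the best possible makespan ratio up to a factor $O(\log h)$.

Two questions remain. The gap between our bounds is the number of levels in the layered instances, and we do not know whether it can be closed. We also do not know whether a nearly logarithmic lower bound follows from a worst-case assumption.

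\end{document}
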